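\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Zh}{\hat{\mathcal{Z}}}
\newcommand{\Ball}{\mathcal{B}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\bn}{\mathbf{n}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{The Price of an Estimated Subspace in Constrained High-dimensional Bayesian Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quotation}
\noindent{\bf Abstract:}
Many methods for high-dimensional Bayesian optimization (BO) estimate a $d$-dimensional effective subspace, search in it, and map each proposal back to the feasible domain. The guarantee of Hu, Li and Cai for one such method, MAVE-BO, contains a regret term proportional to the subspace error $\Delta$. We determine how far this term can be improved. On the ball its order is $\Delta^2$. On any convex domain with a uniformly distributed effective subspace, it is at most of order $\Delta^{1+1/d}$. We construct a domain, arbitrarily close to the ball, on which alternating projection attains no better exponent, whatever the direction of the estimation error. A different search design restores the exponent $2$ at a cost that grows with the ambient dimension. This cost must be exponential: on the high-dimensional box, the best exponent for designs of subexponential size is $4/3$.

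\vspace{9pt}
\noindent{\it Key words and phrases:}
Alternating projection, high-dimensional BO, lower bound, shadow boundary, simple regret.
\end{quotation}

\section{Introduction}

Bayesian optimization (BO) searches for the maximum of an expensive function with the help of a probabilistic surrogate. Its cost grows quickly with the number $D$ of variables. A common remedy is to assume that the objective depends on only $d<D$ linear combinations of them, which span the effective dimension reduction (EDR) space.

The sequential MAVE-BO algorithm of Hu, Li and Cai \cite{HLC} spends $N_0$ evaluations on estimating this space by minimum average variance estimation (MAVE). It then spends about $N_1$ evaluations on BO in the estimated space. When the domain is a Euclidean ball, their Theorem 1 bounds the simple regret by
\begin{equation}\label{old}
O\big(\Delta+N_1^{-1/d}\big),
\end{equation}
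where $\Delta$ is the subspace error. They observe that the first term dominates when $D$ is large relative to $d$. For boxes and other convex domains they propose alternating projection to make each proposal feasible, but give no regret bound.

In this paper we ask what the first term of (\ref{old}) should be. Once the estimate is frozen, the algorithm can visit only one point above each low-dimensional proposal. The regret of the best such point is a floor that no acquisition function or budget can lower. Its worst-case order depends on the domain as follows.

\begin{center}
\begin{tabular}{lll}
\hline
Domain & EDR space & Regret floor\\
\hline
Ball & arbitrary & $\Delta^2$\\
Worst convex domain, $D$ fixed & uniformly distributed & $\Delta^{1+1/d}$\\
Box, $D\to\infty$ & uniformly distributed & $\Delta^{4/3}$\\
Box & worst case & $\Delta$\\
\hline
\end{tabular}
\end{center}

The first and last rows are elementary, and the middle rows are our main results. The lower bound in the second row holds for all estimates with a given small error at once. It covers alternating projection and every other rule that returns an approximately nearest feasible point. The lower bound in the third row covers every design of subexponential size computed from the estimate. We also give a design with regret $O_P(\Delta^2+N_1^{-2/d})$ on every convex domain of fixed dimension, which squares both terms of (\ref{old}).

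Section 2 fixes the setting, and Section 3 reviews earlier work. Section 4 describes two search designs and the hard domains. Section 5 states and proves the bounds for general convex domains. Section 6 treats the box. Supporting lemmas are proved in the appendices.

\section{Preliminary background}

Write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $\Ball^m$ for the closed unit ball of $\mathbb R^m$. A \emph{frame} is a $D\times d$ matrix with orthonormal columns, where $1\le d<D$. A random frame is \emph{uniform} if its law is invariant under orthogonal maps of $\mathbb R^D$. The unit sphere of the column space of a frame $B$ is $\Sp(B)$. We write $a\asymp b$ if $a/b$ lies between two positive constants.

\subsection{Linear dimension reduction on a convex domain}

The objective is $f(x)=g(B^Tx)$ on a convex domain $\X\subset\Ball^D$. The frame $B$ and the link $g$ are unknown, and evaluations are exact. After $N=N_0+N_1$ evaluations, the simple regret is $r_N=\max_\X f-\max_{n\le N}f(x_n)$.

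The first $N_0$ evaluations produce a frame $\hat B$. Put $P=BB^T$ and $\hat P=\hat B\hat B^T$. As in \cite{HLC}, the subspace error is $\Delta=\|B^T(I-\hat P)\|_F$. If $\vartheta$ is the largest principal angle between the two column spaces, then
\begin{equation}\label{angles}
\Delta/\sqrt d\le\|P-\hat P\|_2=\sin\vartheta\le\Delta,\qquad
\|P\hat P(I-P)\|_2\ge\sin\vartheta\cos\vartheta .
\end{equation}

\subsection{Lifts and the regret floor}

The second stage proposes points of $\Zh=\hat B^T\X$. A \emph{lift} is any map $\phi:\Zh\to\X$ with $\hat B^T\phi(z)=z$. Its image is denoted by $S_\phi$. For $\kappa\ge1$, call the lift \emph{$\kappa$-short} if
\begin{equation}\label{short}
|\phi(z)-\hat Bz|\le\kappa\,|x-\hat Bz|\quad\text{whenever } x\in\X \text{ and } \hat B^Tx=z.
\end{equation}
Here $x-\hat Bz=(I-\hat P)x$. The case $\kappa=1$ is the nearest-point lift of \cite{BGR}.

The lift of \cite{HLC} starts at $\hat Bz$ and projects alternately onto $\X$ and $\{x:\hat B^Tx=z\}$. The iterates converge to a point $\phi(z)$ of the intersection \cite{CG}. Both projections are nonexpansive and fix each $x$ in the intersection, so $|\phi(z)-x|\le|\hat Bz-x|$. Hence this lift is $2$-short.

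Let $\mathcal G$ be the class of $C^2$ links on $\Ball^d$ with $|\nabla g|\le1$ and $\|\nabla^2g\|_2\le1$. For a nonempty set $S\subset\X$, define
\begin{align*}
R(S)&=\sup_{g\in\mathcal G}\Big\{\max_{x\in\X}g(B^Tx)-\sup_{x\in S}g(B^Tx)\Big\},\\
\Gamma(S)&=\sup_{b\in\Sp(B)}\Big\{\max_{x\in\X}b^Tx-\sup_{x\in S}b^Tx\Big\}.
\end{align*}
Then $\Gamma(S)\le R(S)\le2$. If $g\in\mathcal G$ and all points of $S$ are evaluated, then $r_N\le R(S)$. We call $R(S_\phi)$ the \emph{regret floor} of the lift.

We bound $R$ from above and $\Gamma$ from below. The lower bounds then persist under the further conditions of \cite{HLC}, that $g$ lies in a ball of a reproducing kernel Hilbert space (RKHS) and has a nonsingular Hessian at $0$. To see this, let $\psi(|z-z'|)$ be an isotropic squared-exponential or Mat\'ern kernel. Fix $s\ge3$ so large that $\psi'<0<\psi''$ on $[s-2,s+2]$. Suppose that $b=Bu\in\Sp(B)$, $x^*\in\X$, and $b^Tx\le b^Tx^*-\eta$ on $S$. Take
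\[
g(z)=\psi(|z-z_0|),\qquad z_0=B^Tx^*+su .
\]
On $S$ we have $|B^Tx-z_0|\ge s+\eta$, so the regret is at least $\eta\min_{[s,s+2]}|\psi'|$. The eigenvalues of $\nabla^2g(0)$ are among the nonzero numbers $\psi''(|z_0|)$ and $\psi'(|z_0|)/|z_0|$. A fixed multiple of $g$ lies in $\mathcal G$ and in the prescribed RKHS ball.

\section{Literature review on inexact subspaces}

The term linear in $\Delta$ comes from approximating $f$ uniformly on the domain. Fornasier, Schnass and Vyb\'iral \cite{FSV} used this estimate to recover ridge functions. Djolonga, Krause and Cevher \cite{DKC} brought it into Gaussian process bandits, and \cite{HLC} uses it for simple regret. Long, Cartis and Fink Shustin \cite{LCF} give a Lipschitz bound of the same kind for nonlinear decoders.

Without constraints, almost every $d$-dimensional subspace contains an optimizer \cite{WHZMD}. Learned subspaces are studied in that setting in \cite{CLMO}. On a box, Binois, Ginsbourger and Roustant \cite{BGR} introduced the nearest-point lift from $\Zh$. Cartis, Massart and Otemissov \cite{CMO} bounded the probability that a random subspace contains a feasible optimizer. Doerr and Mayer \cite{DM} showed that recovering a ridge function on the cube suffers from the curse of dimensionality. We know of no earlier result that gives the order of the regret floor in terms of $\Delta$.

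Several of our tools are classical. By theorems of Ewald, Larman and Rogers \cite{ELR} and of Zalgaller, almost every projection of a convex body has a single preimage over each boundary point; see \cite[Section 2.3]{Sch}. Lemma \ref{chord} is a quantitative form of this fact. Its proof adapts the covering by Macbeath regions in \cite{ELR}. Algorithm \ref{alg2} localizes the polytope approximations of Dudley \cite{Dud} and of Bronshtein and Ivanov \cite{BI}. The upper bound on the box parallels the margin inequalities for plug-in classifiers \cite{AT}.

\section{Methodology}

\subsection{Two second-stage designs}

A nonlinear lift need not keep $f\circ\phi$ in the RKHS, so our upper bounds use space-filling designs. Either design can be interleaved with expected improvement at the cost of a factor $2$ in the budget.

Algorithm \ref{alg1} stays in the image of the lift. A $\rho$-separated subset of $\Ball^d$ has at most $(1+2/\rho)^d$ points, and only one if $\rho>2$. The algorithm therefore respects its budget.

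\begin{algorithm}[h]
\caption{Search through a lift}\label{alg1}
\begin{algorithmic}[1]
\Require $\hat B$, a lift $\phi$, $N_1$.
\State Choose a maximal $4N_1^{-1/d}$-separated subset of $\Zh$.
\State Evaluate $f$ on its image $S_1$ under $\phi$.
\end{algorithmic}
\end{algorithm}

Algorithm \ref{alg2} adds boundary points whose outer normals are close to the estimated subspace. Let $\Pi$ be the metric projection onto $\X$, and put $\nu(y)=y-\Pi(y)$. Both maps are $1$-Lipschitz, and $\nu(y)^T(x-\Pi(y))\le0$ for $x\in\X$.

\begin{algorithm}[h]
\caption{Search through a lift and through nearby normals}\label{alg2}
\begin{algorithmic}[1]
\Require $\hat B$, a lift $\phi$, $N_1$.
\For{$k=0,1,\dots$, with $\rho_k=2^{-k}$, until $N_1$ evaluations are spent}
\State Evaluate $f\circ\phi$ on a maximal $\rho_k$-separated subset of $\Zh$.
\State Put $\mathcal Y_k=\{y:|\nu(y)|=1,\ |(I-\hat P)\nu(y)|\le\rho_k\}$.
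\State Evaluate $f\circ\Pi$ on a maximal $\rho_k$-separated subset of $\mathcal Y_k$.
\EndFor
\State Let $S_2$ be the set of evaluated points.
\end{algorithmic}
\end{algorithm}

\subsection{The hard domains}

Given finitely or countably many frames $A_j$ and widths $w_j\in(0,1/2]$, define
\begin{equation}\label{hard}
\X=\big\{x\in\Ball^D:\ |(I-A_jA_j^T)x|^2\le1-w_j^2\ \text{ for all }j\big\}.
\end{equation}
This is a symmetric convex body. It contains the centered ball of radius $(1-\sup_jw_j^2)^{1/2}$.

The idea behind it is as follows. A constraint of width $w$ replaces a fraction of order $w^d$ of the sphere by flat $d$-dimensional discs of radius $w$. If the projection sees a disc edge-on up to an angle $\Delta$, then an error of size $\Delta$ can reverse its apparent tilt. A short lift then misses the better side of the disc and loses about $\Delta w$. Each constraint supplies such a disc with probability of order $\Delta$, and there is room for about $w^{-d}$ constraints. This suggests taking $w\asymp\Delta^{1/d}$.

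\section{Theoretical Analysis}

Section 5.1 introduces the quantity that controls the regret floor. Section 5.2 states the bounds, and Section 5.3 proves them.

\subsection{Chords from the shadow boundary}

The \emph{shadow boundary} $\Sigma_B$ consists of the points of $\X$ that maximize $b^Tx$ for some $b\in\Sp(B)$. If $x^*$ maximizes $f$ and $\nabla f(x^*)\ne0$, then first-order optimality gives $x^*\in\Sigma_B$, with $b=\nabla f(x^*)/|\nabla f(x^*)|$. Define
\[
\ell_B(\delta)=\sup\big\{|x-x^*|:\ x^*\in\Sigma_B,\ x\in\X,\ |B^T(x-x^*)|\le\delta|x-x^*|\big\}.
\]
This is the greatest length of a chord that starts on the shadow boundary and is nearly orthogonal to the EDR space.

\subsection{Simple regret bounds}

We use two assumptions.

\smallskip
\noindent(A1) The domain $\X\subset\Ball^D$ is compact and convex, with nonempty interior.

\noindent(A2) The frame $B$ is uniform.

\smallskip
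Probabilities in this subsection refer to $B$. Each event below covers all the stated $\hat B$ and all the stated lifts at once. The estimator may therefore depend on $B$ and $g$ in any way.

\begin{thm}\label{upper}
\begin{enumerate}
\item[(a)] If $\X=\Ball^D$, then $R(S_1)\le12\Delta^2+8N_1^{-1/d}$ for all $B$, $\hat B$ and $\phi$. Every $\kappa$-short lift has $\Gamma(S_\phi)\ge\Delta^2/(2d)$.
\item[(b)] Assume (A1)--(A2), and let $0<\delta\le1/4$ and $0<p<1$. With probability at least $1-p$, for all $\hat B$ with $\Delta\le\delta$, all lifts and all $N_1$,
\[
R(S_1)\le C\,p^{-1/d}\big(\sqrt D\,\delta\big)^{1+1/d}+8N_1^{-1/d},
\]
where $C$ is an absolute constant.
\item[(c)] Assume (A1). For almost every $B$, every lift satisfies
\[
R(S_\phi)\le C_D\,\Delta^{1+1/d}\log^{2/d}(1/\Delta)
\]
whenever $\Delta>0$ is below a threshold depending on $B$ and $\X$.
\end{enumerate}
\end{thm}

For $d=1$, the ball shows that the exponent in (b) is optimal. The next theorem shows this for every other pair $d<D$.

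\begin{thm}\label{lower}
Let $2\le d<D$, $\kappa\ge1$ and $0<p<1$, and assume (A2). There is $c=c(D,d,\kappa,p)>0$ with the following properties.
\begin{enumerate}
\item[(a)] For every sufficiently small $\delta>0$ there is a domain on which, with probability at least $1-p$,
\[
\Gamma(S_\phi)\ge c\,\Delta^{1+1/d}
\]
for every $\hat B$ with $\delta\le\Delta\le2\delta$ and every $\kappa$-short lift.
\item[(b)] There is a single domain on which, with probability at least $1-p$, there is $\delta_0(B)>0$ such that
\[
\Gamma(S_\phi)\ge c\,\Delta^{1+1/d}\log^{-3/d}(1/\Delta)
\]
for every $\hat B$ with $0<\Delta\le\delta_0(B)$ and every $\kappa$-short lift.
\end{enumerate}
These domains are symmetric convex bodies with $(1-p)\Ball^D\subset\X\subset\Ball^D$.
\end{thm}

On the domain in (b), the floor of alternating projection is thus $\Delta^{1+1/d+o(1)}$ for most $B$, along every sequence of estimates with $0<\Delta\to0$. The loss comes from the lift, as the next result shows.

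\begin{thm}\label{repair}
Assume (A1)--(A2), and fix $N_1\ge1$ and $0<p<1$. With probability at least $1-p$, for all $\hat B$ and all lifts,
\[
R(S_2)\le18\max\Big\{\Delta^2,\ \big(K_D/(pN_1)\big)^{2/d}\Big\},
\]
where $K_D$ depends only on $D$.
\end{thm}

Theorems \ref{upper}(b) and \ref{repair} give the following rates.

\begin{cor}
Assume (A1)--(A2) with $D$ fixed and $g\in\mathcal G$. Suppose that $\Delta=O_P(a_{N_0})$ with $a_{N_0}\to0$. Then Algorithms \ref{alg1} and \ref{alg2} achieve, respectively,
\[
r_N=O_P\big(a_{N_0}^{1+1/d}+N_1^{-1/d}\big)\quad\text{and}\quad r_N=O_P\big(a_{N_0}^{2}+N_1^{-2/d}\big).
\]
\end{cor}

The rate quoted for MAVE in \cite{HLC} is $a_{N_0}=N_0^{-3/(D+4)}\log N_0$.

Our lower bounds concern the second-stage points. They limit guarantees that, like (\ref{old}), depend on the estimator only through $\Delta$ and are uniform over links. They do not bound the error of MAVE itself, and they do not apply to methods that keep updating $\hat B$. For a single domain, a logarithmic gap remains between Theorems \ref{upper}(c) and \ref{lower}(b).

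\subsection{Proof of the main theorems}

The proofs rest on four lemmas, which are established in Appendix A.

\begin{lem}\label{det}
Assume (A1), and let $S\subset\X$. If every point of $\Zh$ is within $\rho$ of a point of $\hat B^TS$, then
$R(S)\le2\rho+2\Delta\,\ell_B(2\Delta)+4\Delta^2$.
\end{lem}

\begin{lem}\label{chord}
Assume (A1)--(A2). There is an absolute constant $C_0$ such that, for $0<\delta\le1/2$ and $t>0$,
\[
\Pr\{\ell_B(\delta)>t\}\le(C_0/t)^d\,D^{(d+1)/2}\,\delta .
\]
\end{lem}

In the next two lemmas, $\X$ is given by (\ref{hard}), and
\[
\alpha=\frac1{4\sqrt d},\qquad \epsilon=\frac1{100\kappa^2},\qquad \lambda=1+50\kappa .
\]

\begin{lem}\label{disc}
Fix an index $i$, and put $w=w_i$ and $Q=A_iA_i^T$. Let $b\in\Sp(B)$, $e\in\Sp(A_i)$ and $\sigma>0$ satisfy $Qb=\sigma e$ and $Pe=\sigma b$. Suppose that
\begin{enumerate}
\item[(i)] $|A_j^Tb|\ge\lambda w_j$ for all $j\ne i$;
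\item[(ii)] $b^T(\hat P-P)e\le-\alpha\Delta$;
\item[(iii)] $\sigma\le\alpha\Delta/2$, $\ \Delta\le\sqrt\epsilon\,w$ and $w\le\alpha/24$.
\end{enumerate}
Then $\Gamma(S_\phi)\ge\epsilon\sigma w$ for every $\kappa$-short lift.
\end{lem}

\begin{lem}\label{many}
Let $d\ge2$. Fix $B$, and let the $A_j$ be independent uniform frames. There are constants $c_1,C_1>0$ depending only on $D,d,\kappa$, and an event $E$ with $\Pr(E^c)\le C_1\sum_jw_j^d$, such that the following holds.

Let $0<\delta\le1/4$ and $m\in\mathbb N$. Suppose that at least $C_1m/\delta$ indices have a common width $w\in[20\kappa\delta,\alpha/24]$. Then on $E$, outside an event of probability at most $C_1\{\exp(-c_1m)+m^2w\}$, we have $\Gamma(S_\phi)\ge c_1\delta w$ for all $\hat B$ with $\delta\le\Delta\le2\delta$ and all $\kappa$-short lifts.
\end{lem}

\noindent{\sc Proof of Theorem \ref{upper}.}
On the ball, $\Sigma_B=\Sp(B)$. If $b\in\Sp(B)$ and $|b+v|\le1$, then $|v|^2\le-2b^Tv\le2|B^Tv|$. Thus $\ell_B(\delta)\le2\delta$, and Lemma \ref{det} gives the upper bound in (a). On the ball, a $\kappa$-short lift equals $\hat Bz$. Hence $\Gamma(S_\phi)=1-\cos\vartheta\ge\Delta^2/(2d)$ by (\ref{angles}).

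For (b), Lemma \ref{chord} gives $\ell_B(2\delta)\le C_0(2\delta D^{(d+1)/2}/p)^{1/d}$ with probability at least $1-p$. Insert this in Lemma \ref{det}, and use the monotonicity of $\ell_B$ and $\delta^2\le\delta^{1+1/d}$.

For (c), apply (b) with $\delta=2^{-k}$ and $p=k^{-2}$ for $k\ge2$. Let $N_1\to\infty$ and use the Borel--Cantelli lemma. \hfill$\square$

\bigskip
\noindent{\sc Proof of Theorem \ref{lower}.}
Choose $0<w_0\le p/2$ with $C_1w_0^d\le p/3$. All widths below are at most $w_0$, so the domains contain $(1-p)\Ball^D$. First fix $B$ and draw the $A_j$ independently and uniformly.

For (a), choose $m$ with $C_1\exp(-c_1m)\le p/3$. Use $n=\lceil C_1m/\delta\rceil$ frames of width $w=w_0n^{-1/d}\asymp\delta^{1/d}$. Then $\Pr(E^c)\le p/3$. Since $d\ge2$, for small $\delta$ we have $20\kappa\delta\le w\le\alpha/24$ and $C_1m^2w\le p/3$. Lemma \ref{many} gives the conclusion with probability at least $1-p$ over the $A_j$.

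For (b), use, for each $k\ge1$, a block of $n_k=\lceil C_1k2^k\rceil$ frames of width $w_{(k)}=w_0(k^2n_k)^{-1/d}$. Then $\sum_jw_j^d\le2w_0^d$, so $\Pr(E^c)\le p$. For large $k$, Lemma \ref{many} applies to block $k$ with $\delta=2^{-k}$ and $m=k$. The exceptional probabilities are summable. Almost surely on $E$, therefore, for all large $k$,
\[
\Gamma(S_\phi)\ge c_12^{-k}w_{(k)}\asymp2^{-k(1+1/d)}k^{-3/d}\quad\text{whenever }2^{-k}\le\Delta\le2^{1-k}.
\]

In both cases, the conclusion has probability at least $1-p$ for each fixed $B$. By Fubini's theorem, some realization of the $A_j$ gives it with probability at least $1-p$ over uniform $B$. \hfill$\square$

\bigskip
\noindent{\sc Proof of Theorem \ref{repair}.}
Suppose that round $k$ is completed and that $\rho=\rho_k\ge\Delta$. Let $g\in\mathcal G$, and let $x^*$ maximize $f$.

If $\nabla f(x^*)=0$, take an evaluated point $x$ with $|\hat B^T(x-x^*)|\le\rho$. Then $|B^T(x-x^*)|\le\rho+2\Delta$, so $f(x^*)-f(x)\le9\rho^2/2$.

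Otherwise put $b=\nabla f(x^*)/|\nabla f(x^*)|$. Then $\Pi(x^*+b)=x^*$ and $x^*+b\in\mathcal Y_k$. Take a selected point $y$ within $\rho$ of $x^*+b$, and put $x=\Pi(y)$. Both $|x-x^*|$ and $|\nu(y)-b|$ are at most $\rho$, so
\[
b^T(x^*-x)\le(b-\nu(y))^T(x^*-x)\le\rho^2 .
\]
Taylor's theorem gives $f(x^*)-f(x)\le3\rho^2/2$. Together the two cases show that $R(S_2)\le9\rho_k^2/2$.

We next count the evaluations in a round with $\rho=\rho_k\ge\Delta$. The points taken from $\Zh$ number at most $(3/\rho)^d$. The open balls of radius $\rho/2$ about the points taken from $\mathcal Y_k$ are disjoint and lie in
\[
V_k=\{y\in3\Ball^D:\ |\nu(y)|\ge1/2,\ |(I-P)\nu(y)|\le3\rho\}.
\]
This set does not depend on $\hat B$. For a fixed unit vector $v$, the variable $|(I-P)v|^2$ has the Beta$((D-d)/2,d/2)$ law. Hence $\mathbb E\vol(V_k)=O(\rho^{D-d})$, with a constant depending only on $D$. The cost of the round is thus at most a variable $M_k(B)$, and $\mathbb E\sum_{j\le k}M_j\le K_D\rho_k^{-d}$.

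Put $\rho_*=(K_D/(pN_1))^{1/d}$. We may assume that $\max(\Delta,\rho_*)\le1$, since $R\le2$. By Markov's inequality, $\sum_{k:\rho_k\ge\rho_*}M_k\le N_1$ with probability at least $1-p$. On this event all rounds with $\rho_k\ge\max(\Delta,\rho_*)$ are completed. The last of them has $\rho_k<2\max(\Delta,\rho_*)$. \hfill$\square$

\section{Extension to the box}

We now take $\X=D^{-1/2}[-1,1]^D$, the usual domain of BO scaled to fit in the unit ball.

Without (A2), the linear term in (\ref{old}) cannot be improved here. Let $\hat B$ consist of the first $d$ coordinate vectors $e_1,\dots,e_d$. Obtain $B$ by replacing its first column with
\[
\sqrt{1-\Delta^2}\,e_1+\Delta(D-d)^{-1/2}\sum_{j>d}e_j .
\]
Every $\kappa$-short lift equals $\hat Bz$, so $\Gamma(S_\phi)\ge\Delta\sqrt{1-d/D}$.

Under (A2), Theorem \ref{upper}(b) is useful only when $\Delta$ is small in terms of $D$. The next result covers larger errors, including errors that stay fixed as $D$ grows.

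\begin{thm}\label{box}
Assume (A2), fix $d\ge1$, and let $D\to\infty$. Let $\delta=\delta_D\le1/4$ satisfy $D\delta^{2/3}/\log D\to\infty$. There are $c,C>0$, depending only on $d$, with the following properties.
\begin{enumerate}
\item[(a)] With probability tending to one, $R(S_1)\le C\delta^{4/3}+8N_1^{-1/d}$ for all $\hat B$ with $\Delta\le\delta$, all lifts and all $N_1$.
\item[(b)] There is a random frame $\hat B$, jointly distributed with $B$, such that
\[
\Pr\{\Delta\le\delta\ \text{ and }\ \Gamma(S)\ge c\,\delta^{4/3}\}\to1
\]
whenever $S\subset\X$ is computed from $\hat B$ and independent randomness, and is one of the following:
\begin{enumerate}
\item[(i)] a set of at most $\exp(cD\delta^{2/3})$ points;
\item[(ii)] the image of a map $\Zh\to\X$ with Lipschitz constant at most $\exp(cD\delta^{2/3})$;
\item[(iii)] the image of the alternating projection lift or of the nearest-point lift, provided that $D\delta^{2d/3}\to\infty$.
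\end{enumerate}
\end{enumerate}
\end{thm}

Taking $\delta$ to be a small constant in (b)(i) shows that $K_D$ in Theorem \ref{repair} must grow at least exponentially in $D$. The same is true for any other design computed from $\hat B$.

For the proof, write $B=G(G^TG)^{-1/2}$, where $G$ is a $D\times d$ standard Gaussian matrix. By the law of large numbers, with probability tending to one,
\begin{equation}\label{sv}
\text{all singular values of $G$ lie in }[\sqrt D/2,\,2\sqrt D].
\end{equation}
The following lemma is proved in Appendix B.

\begin{lem}\label{boxchord}
In the setting of Theorem \ref{box}, $\ell_B(2\delta)\le C\delta^{1/3}$ with probability tending to one, where $C$ depends only on $d$.
\end{lem}

\noindent{\sc Proof of Theorem \ref{box}.}
Part (a) follows from Lemmas \ref{det} and \ref{boxchord}.

For (b), put $\tau=1/\lceil(4d/\delta^2)^{1/3}\rceil\asymp\delta^{2/3}$. Write row $j$ of $G$ as $(\xi_j,H_j)\in\mathbb R\times\mathbb R^{d-1}$, and let
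\[
J=\{j:\ \tau/2\le|\xi_j|\le\tau,\ H_j\in[0,1)^{d-1}\}.
\]
Since $D\tau\to\infty$, we have $c_2D\tau\le|J|\le D\tau$ with probability tending to one, for some $c_2=c_2(d)>0$.

Divide $[0,1)^{d-1}$ into $\tau^{1-d}$ cubes of side $\tau$. Form $\hat G$ from $G$ by replacing each row $j\in J$ with $(0,\bar H_j)$, where $\bar H_j$ is the center of the cube containing $H_j$. When $|J|\le D\tau$ and (\ref{sv}) holds, $\|G-\hat G\|_F^2\le dD\tau^3\le D\delta^2/4$, so $\hat G$ has full rank. Put $\hat B=\hat G(\hat G^T\hat G)^{-1/2}$, or a fixed frame if the rank is deficient. On the same event,
\[
\Delta\le2D^{-1/2}\|(I-\hat P)(G-\hat G)\|_F\le\delta .
\]

Condition on everything except the signs of the $\xi_j$ with $j\in J$. This fixes $\hat B$ and $S$, and leaves the signs independent and fair. By Hoeffding's inequality, a fixed $x\in\X$ satisfies
\begin{equation}\label{signs}
\sqrt D\sum_{j\in J}\xi_jx_j\le\tau|J|/4
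\end{equation}
except with probability at most $\exp(-|J|/32)$. So (\ref{signs}) holds on any set of at most $\exp(c_2D\tau/64)$ points fixed by the conditioning, with probability tending to one.

Let $\xi$ be the first column of $G$, and put $b=\xi/|\xi|\in\Sp(B)$. By (\ref{sv}), every $x\in\X$ satisfying (\ref{signs}) has
\[
\max_{y\in\X}b^Ty-b^Tx\ \ge\ \frac1{2D}\sum_{j\in J}\big(|\xi_j|-\sqrt D\,\xi_jx_j\big)\ \ge\ \frac{\tau|J|}{8D}\ \ge\ \frac{c_2\tau^2}8 .
\]
This proves (i).

The image of a $\Lambda$-Lipschitz map on $\Zh$ lies within $c_2\tau^2/16$ of a subset with at most $(1+32\Lambda/(c_2\tau^2))^d$ points. Since $\log(1/\tau)=o(D\tau)$, this gives (ii) for a small enough $c$.

For (iii), indices of $J$ that belong to the same cube give equal rows of $\hat B$. The corresponding coordinates of $\hat Bz$ are equal. They remain equal under clipping to the box and under the affine projection $x\mapsto x-\hat B(\hat B^Tx-z)$. Hence they are equal in the alternating projection lift. They are also equal in the nearest-point lift, by symmetry and uniqueness. In either case, the vectors $(x_j)_{j\in J}$ with $x\in S$ lie in the convex hull of at most $2^{\tau^{1-d}}$ vectors with entries $\pm D^{-1/2}$, all fixed by the conditioning. Now (\ref{signs}) is linear in $x$, and $\tau^{1-d}=o(D\tau)$. It therefore holds on all of $S$ with probability tending to one. \hfill$\square$

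\appendix

\section{Proof of the supporting lemmas in Section 5}

\noindent{\sc Proof of Lemma \ref{det}.}
We may assume that $\rho\le2$. Let $g\in\mathcal G$, and let $x^*$ maximize $f$. Choose $x\in S$ such that $v=x-x^*$ has $|\hat B^Tv|\le\rho$. Splitting $v=\hat Pv+(I-\hat P)v$ gives
\[
|B^Tv|\le\rho+\Delta|v| .
\]
If $\nabla f(x^*)=0$, the regret of $x$ is at most $(\rho+2\Delta)^2/2\le2\rho+4\Delta^2$.

Otherwise $x^*\in\Sigma_B$, and the regret is at most $|B^Tv|$. If $\Delta|v|\le\rho$, this is at most $2\rho$. If not, then $|B^Tv|\le2\Delta|v|$. In that case $|v|\le\ell_B(2\Delta)$, and the regret is at most $2\Delta\ell_B(2\Delta)$. \hfill$\square$

\bigskip
\noindent{\sc Proof of Lemma \ref{chord}.}
Put $m=d+1$, and let $\omega_m$ be the volume of $\Ball^m$.

\emph{Step 1: a volume bound.} Let $L\subset2\Ball^m$ be a convex body. The \emph{depth} of $y\in L$ is its distance to $\partial L$. Put $M(y)=\{v:y\pm v\in L\}$. Let $W$ be the union of the sets $M(y)$ over all $y$ with depth in $(0,h]$. We claim that
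\begin{equation}\label{mac}
\vol(W)\le\tfrac32\,6^m\,2^d\,m\,\omega_m\,h .
\end{equation}
If $y'=y+a/2$ with $a\in M(y)$, then
\[
y'\pm\tfrac12v=\tfrac12(y+a)+\tfrac12(y\pm v),\qquad
y\pm\tfrac23v=\tfrac23(y'\pm v)+\tfrac13(y-a).
\]
By convexity, $\frac12M(y)\subset M(y')\subset\frac32M(y)$. Also, the depth of $y'$ is at most $3/2$ times that of $y$. This follows from $y-a\in L$, by measuring distances to the supporting hyperplane nearest to $y$.

Choose a maximal disjoint family of sets $y_i+\frac12M(y_i)$, with each $y_i$ of depth in $(0,h]$. The family is countable, because each set has an interior. For any $y$ with depth in $(0,h]$, the set $y+\frac12M(y)$ meets a member of the family at some point $y'$. Then $M(y)\subset2M(y')\subset3M(y_i)$. Consequently
\[
\vol(W)\le6^m\sum_i\vol\big(\tfrac12M(y_i)\big)\le6^m\vol\{y\in L:\ \text{depth}(y)\le3h/2\}.
\]
The last volume is at most $3h/2$ times the surface area of $L$. That area is at most $2^dm\omega_m$, which proves (\ref{mac}).

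\emph{Step 2: reduction to dimension $d+1$.} We may assume that $t<2$, so $\eta=\delta t\le1$. Given $B$, draw $e$ uniformly from the unit sphere of $\spn(B)^\perp$. Put $F=\spn(B,e)$, with orthogonal projector $P_F$. Given $F$, the vector $e$ is uniform on the unit sphere of $F$. Let $W_F$ be the set of Step 1 for
\[
L=P_F\X+\eta(\Ball^D\cap F),\qquad h=3\eta/2 .
\]
It depends only on $F$ and is star-shaped about $0$. With $r=t/(8\sqrt D)$, integration in polar coordinates and (\ref{mac}) give
\begin{equation}\label{star}
\Pr\{re\in W_F\}\le\frac{\mathbb E\vol(W_F)}{\omega_mr^m}\le\tfrac94\,6^m2^dm\,\eta\,r^{-m}.
\end{equation}

Now fix $B$ with $\ell_B(\delta)>t$. By shortening a chord, we find $x^*\in\Sigma_B$ and $x^*+v\in\X$ with $|v|=t$ and $|B^Tv|\le\eta$. Let $b\in\Sp(B)$ be an outer normal at $x^*$. Since $|(I-P)v|\ge t/2$, we have $\mathbb E(e^Tv)^2\ge t^2/(4D)$. Also $\mathbb E(e^Tv)^4\le3\{\mathbb E(e^Tv)^2\}^2$. By the Paley--Zygmund inequality, $|e^Tv|\ge2r$ with probability at least $3/16$.

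The point $y=P_F(x^*+v/2)$ is interior to $L$. Its distance to the supporting hyperplane with normal $b$ is $\eta-b^Tv/2\le h$. The points $y\pm\frac12(e^Tv)e$ are within $\eta/2$ of $P_F(x^*+v)$ and $P_Fx^*$ respectively, so they belong to $L$. Thus $|e^Tv|\ge2r$ implies $re\in M(y)\subset W_F$. Comparing with (\ref{star}) yields
\[
\Pr\{\ell_B(\delta)>t\}\le12\,(d+1)\,2^d\,48^{d+1}D^{(d+1)/2}\,\delta\,t^{-d}.
\]
The numerical factor is at most $C_0^d$ for an absolute constant $C_0$. \hfill$\square$

\bigskip
\noindent{\sc Proof of Lemma \ref{disc}.}
Put $r=\sqrt{1-w^2}$ and $\gamma=\sqrt{1-\sigma^2}$. Write $b=\gamma\bn+\sigma e$, where $\bn$ is a unit vector with $Q\bn=0$. Then $|\bn-b|\le2\sigma$, and (iii) gives $\sigma\le\Delta/8\le w/80$. Since $r\gamma\ge1-w^2$,
\begin{equation}\label{near}
|x|\le1\ \text{ and }\ b^Tx\ge r\gamma\quad\Longrightarrow\quad|x-b|\le2w .
\end{equation}

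\emph{Step 1: a test for feasibility.} We claim that $y\in\X$ whenever
\begin{equation}\label{test}
|y-b|\le5w,\qquad|y|^2\le1-\epsilon w^2,\qquad|(I-Q)y|\le r .
\end{equation}
The last condition is constraint $i$ of (\ref{hard}). The second implies every constraint $j$ with $w_j\le\sqrt\epsilon\,w$. For any other $j\ne i$ we have $5w<50\kappa w_j$. Then (i) gives $|A_j^Ty|\ge\lambda w_j-5w\ge w_j$, so constraint $j$ holds too.

By (\ref{near}) and (\ref{test}), the point $r\bn+(1-\epsilon)we$ is feasible. With $t_0=(1-2\epsilon)w$, this gives
\[
\max_{x\in\X}b^Tx\ge r\gamma+\sigma t_0+\epsilon\sigma w .
\]
It therefore suffices to show that no $x\in\X$ with $b^Tx>r\gamma+\sigma t_0$ belongs to $S_\phi$.

\emph{Step 2: locating such a point.} Write $x=s\bn+te+y$, with $y$ orthogonal to $\bn$ and $e$. Constraint $i$ gives $s\le r$, so $\sigma(t-t_0)>\gamma(r-s)\ge0$. As $t_0\gamma\ge\sigma$, we obtain $t>t_0$ and $t_0(t-t_0)\ge r-s$. Hence
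\[
s^2+t^2\ge r^2+t_0^2-2r(r-s)+2t_0(t-t_0)\ge r^2+t_0^2 .
\]
It follows that $|y|^2\le w^2-t_0^2\le4\epsilon w^2$. By (\ref{near}) we also have $|x-b|\le2w$, $\ t\le3w$ and $|(I-Q)x-b|\le3w$.

\emph{Step 3: a shorter point with the same projection.} Put $a=\hat Pe=\sigma b+(\hat P-P)e$. Then $|a|\le2\Delta$, and (ii) and (iii) give $b^Ta\le-\alpha\Delta/2$. The point
\[
x'=x-t(I-\hat P)e=x-te+ta
\]
satisfies $\hat B^Tx'=\hat B^Tx$. Since $|(I-\hat P)\bn|\le\Delta+2\sigma\le2\Delta$,
\begin{align}
|(I-\hat P)x'|&=|(I-\hat P)(s\bn+y)|\le2\Delta+2\sqrt\epsilon\,w\le0.4\,w/\kappa,\label{one}\\
|(I-\hat P)x|&\ge(e-a)^Tx\ge t_0-2\Delta\ge w/2 .\label{two}
\end{align}
We check (\ref{test}) for $x'$. First, $|x'-b|\le2w+t\le5w$. Second, (\ref{one}) and (\ref{two}) give $|x'|^2\le1-0.25w^2+0.16w^2\le1-\epsilon w^2$. Third, $(I-Q)e=0$ and $24w\le\alpha$, so
\begin{align*}
|(I-Q)x'|^2&\le r^2+2t\,a^T(I-Q)x+t^2|a|^2\\
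&\le r^2+t\,(-\alpha\Delta+12w\Delta+12w\Delta^2)\le r^2 .
\end{align*}
Thus $x'\in\X$. If $x$ belonged to $S_\phi$, then (\ref{one}) and (\ref{two}) would contradict (\ref{short}). \hfill$\square$

\bigskip
\noindent{\sc Proof of Lemma \ref{many}.}
Constants in this proof depend only on $D,d,\kappa$. Let $\Omega$ be the product of $\Sp(B)$ and the unit sphere of $\spn(B)^\perp$. Give it the uniform probability measure and the sum of the two Euclidean distances. Cover $\Omega$ by finitely many balls of radius $\alpha/4$, called \emph{cells}. They have a common measure $q>0$.

Let $\mu$ be the uniform probability measure on $\Sp(B)$, and put
\[
T_j=\{b\in\Sp(B):|A_j^Tb|<\lambda w_j\},\qquad E=\Big\{\mu\Big(\bigcup_jT_j\Big)\le q/2\Big\}.
\]
For fixed $b$, the variable $|A_j^Tb|^2$ has the Beta$(d/2,(D-d)/2)$ law. Hence $\mathbb E\mu(T_j)\le Cw_j^d$, and Markov's inequality gives the bound on $\Pr(E^c)$.

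\emph{Step 1: finding discs that are nearly edge-on.} Put $\theta=\alpha\delta/4$. Call an index $j$ of width $w$ a \emph{candidate} if the smallest singular value $\sigma_j$ of $A_j^TB$ lies in $[\theta,2\theta]$ and all the others are at least $1/2$.

We use the law of principal angles \cite{James,AEK}. With $h=\min(d,D-d)$, exactly $d-h$ singular values of $A_j^TB$ equal $1$. The others have a joint density on $(0,1)^h$ proportional to
\[
\prod_{k<l}|s_k^2-s_l^2|\ \prod_k(1-s_k^2)^{(|D-2d|-1)/2}.
\]
(The case $D<2d$ follows by passing to orthogonal complements.) Integrating over $s_1\in[\theta,2\theta]$ and $s_2,\dots,s_h\in[1/2,3/4]$ shows that each index of width $w$ is a candidate with probability at least $c\delta$. If $C_1$ is large, the expected number of candidates is at least $2m$. By Chernoff's bound there are at least $m$ of them, except with probability at most $\exp(-m/4)$. Select the first $m$.

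For a selected $j$, the singular vectors give $b_j\in\Sp(B)$ and $e_j\in\Sp(A_j)$ with $A_jA_j^Tb_j=\sigma_je_j$ and $Pe_j=\sigma_jb_j$. The pair is unique up to a common sign, which we choose by a fair coin. Put $\tilde e_j=(e_j-\sigma_jb_j)/\sqrt{1-\sigma_j^2}$. Then $(b_j,\tilde e_j)\in\Omega$ and $|\tilde e_j-e_j|\le2\sigma_j\le\alpha/2$.

\emph{Step 2: every cell contains a usable disc.} Condition on the singular values of all the $A_j^TB$ and on the frames that were not selected. The orthogonal maps preserving $\spn(B)$ preserve these singular values and the law of each $A_j$. They also act transitively on $\Omega$. The selected pairs $(b_j,\tilde e_j)$ are therefore conditionally independent and uniform on $\Omega$.

Let $U$ be the union of the $T_j$ over unselected indices. It is fixed by the conditioning, and $E$ implies $\mu(U)\le q/2$. When $\mu(U)\le q/2$, each selected pair falls in a given cell with $b_j\notin U$ with probability at least $q/2$. So the probability that $E$ holds and some cell contains no such pair is at most $C(1-q/2)^m$.

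For a selected $j$, let $b_j'\in\Sp(B)$ correspond to the largest singular value, which is at least $1/2$. Then $T_j\subset\{b:|b^Tb_j'|<2\lambda w\}$. As $d\ge2$, this gives $\mu(T_j)\le Cw$. Hence the probability that $b_i\in T_j$ for two distinct selected indices is at most $Cm^2w$.

On $E$, outside these exceptional events, every cell thus contains a pair $(b_i,\tilde e_i)$ for which condition (i) of Lemma \ref{disc} holds.

\emph{Step 3: every estimate fails at some disc.} Let $\delta\le\Delta\le2\delta$. By (\ref{angles}), $\|P\hat P(I-P)\|_2\ge2\alpha\Delta$. So some $(b_*,e_*)\in\Omega$ has $b_*^T(\hat P-P)e_*\le-2\alpha\Delta$. Take the index $i$ supplied by a cell containing this point. Then $|b_i-b_*|+|e_i-e_*|\le\alpha$. Since $\|\hat P-P\|_2\le\Delta$, condition (ii) of Lemma \ref{disc} follows. Condition (iii) holds because $\sigma_i\le\alpha\delta/2$ and $20\kappa\delta\le w\le\alpha/24$. We conclude that $\Gamma(S_\phi)\ge\epsilon\alpha\delta w/4$. \hfill$\square$

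\section{Proof of the supporting lemma in Section 6}

\noindent{\sc Proof of Lemma \ref{boxchord}.}
Put $\tau=\delta^{2/3}\le1/2$, and let $G_j^T$ be row $j$ of $G$. We first show that, with probability tending to one,
\begin{equation}\label{slab}
\#\{j:|G_j^Tu|\le\tau\}\le C_2D\tau\quad\text{for all unit }u\in\mathbb R^d,
\end{equation}
where $C_2=4(1+\sqrt d)$. Take a $\tau$-net of the unit sphere with at most $(3/\tau)^d$ points. If $u$ is within $\tau$ of a net point $u_0$ and $|G_j^Tu|\le\tau$, then $|G_j^Tu_0|\le\tau(1+|G_j|)$. This implies
\[
|G_j^Tu_0|\le2\tau\big(1+|(I-u_0u_0^T)G_j|\big).
\]
The two sides are independent, so the last event has probability at most $C_2\tau/2$. By Chernoff's bound and a union bound, (\ref{slab}) fails with probability at most $(3/\tau)^d\exp(-C_2D\tau/6)$. This tends to zero.

Assume (\ref{sv}) and (\ref{slab}). Let $x^*$ maximize $b^Tx$ over the box, where $b=Gu/|Gu|$ and $|u|=1$. Let $x^*+v\in\X$ with $|B^Tv|\le2\delta|v|$. Every product $b_jv_j$ is nonpositive, so
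\[
\sum_j|b_j||v_j|=|b^Tv|\le2\delta|v| .
\]
All coordinates satisfy $|v_j|\le2/\sqrt D$. Those not counted in (\ref{slab}) have $|b_j|\ge\tau/(2\sqrt D)$, and hence $v_j^2\le4|b_j||v_j|/\tau$. Summing over the two groups gives
\[
|v|^2\le4C_2\tau+8\delta|v|/\tau=4C_2\delta^{2/3}+8\delta^{1/3}|v| .
\]
Therefore $|v|\le(8+2\sqrt{C_2})\,\delta^{1/3}$. \hfill$\square$

\begin{thebibliography}{99}

\bibitem{AEK} P.-A. Absil, A. Edelman and P. Koev (2006). On the largest principal angle between random subspaces. \emph{Linear Algebra Appl.} 414, 288--294.

\bibitem{AT} J.-Y. Audibert and A. B. Tsybakov (2007). Fast learning rates for plug-in classifiers. \emph{Ann. Statist.} 35, 608--633.

\bibitem{BGR} M. Binois, D. Ginsbourger and O. Roustant (2020). On the choice of the low-dimensional domain for global optimization via random embeddings. \emph{J. Global Optim.} 76, 69--90.

\bibitem{BI} E. M. Bronshtein and L. D. Ivanov (1975). The approximation of convex sets by polyhedra. \emph{Siberian Math. J.} 16, 852--853.

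\bibitem{CLMO} C. Cartis, X. Liang, E. Massart and A. Otemissov (2024). Learning the subspace of variation for global optimization of functions with low effective dimension. arXiv:2401.17825.

\bibitem{CMO} C. Cartis, E. Massart and A. Otemissov (2020). Constrained global optimization of functions with low effective dimensionality using multiple random embeddings. arXiv:2009.10446.

\bibitem{CG} W. Cheney and A. A. Goldstein (1959). Proximity maps for convex sets. \emph{Proc. Amer. Math. Soc.} 10, 448--450.

\bibitem{DKC} J. Djolonga, A. Krause and V. Cevher (2013). High-dimensional Gaussian process bandits. \emph{Advances in Neural Information Processing Systems} 26.

\bibitem{DM} B. Doerr and S. Mayer (2019). The recovery of ridge functions on the hypercube suffers from the curse of dimensionality. arXiv:1903.10223.

\bibitem{Dud} R. M. Dudley (1974). Metric entropy of some classes of sets with differentiable boundaries. \emph{J. Approx. Theory} 10, 227--236.

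\bibitem{ELR} G. Ewald, D. G. Larman and C. A. Rogers (1970). The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space. \emph{Mathematika} 17, 1--20.

\bibitem{FSV} M. Fornasier, K. Schnass and J. Vyb\'iral (2012). Learning functions of few arbitrary linear parameters in high dimensions. \emph{Found. Comput. Math.} 12, 229--262.

\bibitem{HLC} S. Hu, J. Li and Z. Cai (2024). An adaptive dimension reduction estimation method for high-dimensional Bayesian optimization. arXiv preprint, March 2024.

\bibitem{James} A. T. James (1954). Normal multivariate analysis and the orthogonal group. \emph{Ann. Math. Statist.} 25, 40--75.

\bibitem{LCF} L. Long, C. Cartis and P. Fink Shustin (2025). Nonlinear dimensionality reduction techniques for Bayesian optimization. arXiv:2510.15435.

\bibitem{Sch} R. Schneider (2014). \emph{Convex Bodies: The Brunn--Minkowski Theory}, 2nd ed. Cambridge University Press.

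\bibitem{WHZMD} Z. Wang, F. Hutter, M. Zoghi, D. Matheson and N. de Freitas (2016). Bayesian optimization in a billion dimensions via random embeddings. \emph{J. Artificial Intelligence Res.} 55, 361--387.

\end{thebibliography}

\end{document}
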